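# Realizable H-Consistency versus Noise Tolerance for Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio showed that minimizing the expected Crammer–Singer loss over linear scoring functions drives the error to zero on every linearly separable source, and they asked about the non-realizable case. We determine the worst-case answer for convex losses that are bounded below, with $k$ classes and affine scores on the unit ball.

Suppose some linear classifier has error at most $\eta$ and satisfies a soft margin condition, which is automatic when the one-dimensional projections of the data have bounded density. Then minimizing the expected Crammer–Singer or softmax loss gives error $O(\eta^{1/2^{k-1}})$, for fixed $k$ and a fixed margin constant. We prove that no convex loss has a better exponent. For losses that treat the labels symmetrically, one source defeats them all: a noise rate doubly exponentially small in $k$ allows arbitrarily good approximate minimizers to have constant error.

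The effect persists under the uniform distribution on a disc. There, for $k\ge3$, the best exponent of a fixed convex loss is between $1/2^{k-1}$ and $4/2^{k-1}$.

## 1. Introduction

A linear classifier for $k$ classes assigns a score $h_i(x)$ to each class and predicts a class with the highest score. The scores are usually fitted by minimizing a convex loss. Two standard choices are the loss of Crammer & Singer (2001) and the softmax loss:
$$L_{CS}(y,s)=\max\Big\{0,\,1+\max_{j\ne y}(s_j-s_y)\Big\},\qquad L_{sm}(y,s)=\ln\sum_{j=1}^k e^{s_j-s_y}.$$

Long & Servedio (2013) observed that Bayes consistency says little about this procedure, because it concerns minimization over all functions. They introduced *realizable $H$-consistency*, which requires minimization over a class $H$ to give error zero whenever $H$ contains a perfect classifier. They proved that $L_{CS}$ has this property and that a family of one-vs-rest losses does not. They left the non-realizable setting open.

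**How much noise can be tolerated?** If the best linear classifier has a very small error $\eta$, one would hope that minimizing a realizable $H$-consistent loss still works well. For two classes it does, provided the data do not pile up at the decision boundary. Frei et al. (2021) bound the error by roughly $\sqrt\eta$, and Ji et al. (2022) show that this is tight for the logistic loss. Ben-David et al. (2012) show that the hinge loss is essentially the best convex loss for guarantees in terms of margin errors. Under Gaussian marginals, Diakonikolas et al. (2020) prove a lower bound of order $\eta\sqrt{\log(1/\eta)}$ for all monotone convex margin losses.

For more classes, the $H$-consistency bounds of Awasthi et al. (2022) involve minimizability gaps and do not give a rate in terms of $\eta$ alone. We show that every additional class costs another square root.

**Our results.** Throughout, let
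$$\alpha=1/2^{k-1}.$$
Convex losses are assumed to be bounded below. As in Long and Servedio's definition, we judge a loss by the worst near-minimizers of its expectation.

- Under a soft margin condition, $L_{CS}$ and $L_{sm}$ give error at most a polynomial in $k$ times $\eta^{\alpha}$, for a fixed margin constant (Theorem 4).
- Under the same condition, in dimension $2k$, every convex loss can be forced to have error $\Omega(\eta^\alpha)$ (Theorem 5). For symmetric losses the constant is absolute and the source does not depend on the loss. For example, with ten classes, a noise rate of $10^{-300}$ can cause more than 1% error for all of them.
- Under the uniform distribution on a disc, with $k\ge3$, every fixed convex loss can be forced to have error $\Omega(\eta^{4\alpha})$. For $L_{CS}$ and $L_{sm}$, uniformly random label noise at any sufficiently small rate $\eta$ forces error $\Omega(\eta^{2\alpha})$ on all near-minimizers (Theorem 7).

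These rates are a limitation of the method. Under log-concave marginals, a polynomial-time algorithm that combines binary classifiers achieves error $\tilde O(k\eta)+\epsilon$ (Diakonikolas, Kane & Ma, 2026).

**Discussion of the mechanism.** Suppose the boundary between classes 2 and 3 ends on a straight wall of class 1, forming a T. Linear scores can only approximate this picture. If $h_1-h_2$ has size $m_1$ and $h_2-h_3$ has size $m_2$, the wall bends by an angle of about $m_2/m_1$. A convex loss charges about $m_2$ for each resulting mistake, so the total charge is about $m_2^2/m_1$. Along a chain of such junctions the weights must therefore be squared at every step. A tiny amount of noise makes the largest weight too expensive.

The closest earlier construction is due to Diakonikolas, Iakovidis & Ma (2026). They use a decision list to show that small *classification error* can require weights exponential in $k$, and they deduce a lower bound for the multiclass perceptron. We also use decision lists, and find that small *convex loss* requires doubly exponential weights. Repeated squaring is familiar from error bounds for semidefinite programs (Sturm, 2000). Using distant noisy examples to sacrifice examples near the boundary goes back to Long & Servedio (2010) and Ben-David et al. (2012).

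## 2. Preliminaries

### 2.1. Basics

Let $k\ge2$, let $X$ be the unit ball of $\mathbf R^d$, and let $H$ be the class of affine functions $x\mapsto v\cdot x+b$. We give $H$ the supremum norm on $X$, which equals $|v|+|b|$.

A *source* is a distribution $P$ on $X\times[k]$. A tuple $h\in H^k$ predicts the least index that maximizes $h_i(x)$. We write $\mathrm{err}_P(h)$ for its error probability and put $\mathrm{opt}(P)=\inf_h \mathrm{err}_P(h)$.

A loss $L:[k]\times\mathbf R^k\to\mathbf R$ is *convex* if each $L(y,\cdot)$ is convex and bounded below. It is *symmetric* if it is unchanged when the same permutation is applied to the label and to the scores. Let $\Psi_P(h)=\mathbf E_P[L(y,h(x))]$. We call $h$ a *$\delta$-minimizer* if $\Psi_P(h)\le\inf_{H^k}\Psi_P+\delta$.

We will use the following fact. Let $u_1,\dots,u_{k-1}\in H$ be nonzero, and put $t_i=N^{k-i}u_i$ for $i<k$ and $t_k=0$. Then, as $N\to\infty$,
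$$\frac{t_i-t_j}{\|t_i-t_j\|}\to\frac{u_i}{\|u_i\|}\qquad\text{for all } i<j. \tag{1}$$
Thus linear classifiers approximate the decision list that outputs the first $i$ with $u_i(x)>0$, and outputs $k$ if there is none.

### 2.2. Measuring noise tolerance

**Definition 1.** *The* limiting error *of $L$ on $P$ is*
$$e_L(P)=\lim_{\delta\to0}\ \sup\{\mathrm{err}_P(h): h\text{ is a }\delta\text{-minimizer}\}.$$

Realizable $H$-consistency asks that $e_L(P)=0$ for every realizable $P$. With noise and no further assumption, convex losses fail already for $k=2$ (Ben-David et al., 2012). We use a multiclass form of the soft margin condition of Frei et al. (2021).

**Definition 2.** *For distinct $t_1,\dots,t_k\in H$, the* margin *of an example is*
$$\mu(x,y)=\min_{j\neq y}\frac{t_y(x)-t_j(x)}{\|t_y-t_j\|}.$$
*For $0<\eta\le1\le U$, a source is* $(\eta,U)$-separable *if some such $t$ satisfies $\mathbf{Pr}[\mu(x,y)\le\gamma]\le\eta+U\gamma$ for all $\gamma\ge0$.*

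Each pair of classes is normalized separately, which makes the condition mild. If every one-dimensional projection of $x$ has density at most $A$, then
$$P\text{ is }(\eta,4k^2A)\text{-separable whenever }\mathrm{opt}(P)<\eta\le1. \tag{2}$$

To see this, take $h$ with error below $\eta$ and put $t_i=h_i-i\kappa$. For small $\kappa>0$, the $t_i$ are distinct and $\mathbf{Pr}[\mu\le0]\le\eta$. An affine function $u=v\cdot x+b$ of norm 1 either has $|v|\ge1/4$ or satisfies $|u|\ge1/2$ on $X$. Since $A\ge1/2$, both cases give $\mathbf{Pr}[0<u(x)\le\gamma]\le4A\gamma$. A union bound over pairs of classes proves (2).

## 3. The Crammer–Singer and softmax losses

Let $\varphi(z)=\ln(1+e^z)$.

**Definition 3.** *A loss is* hinge-like *if $\frac12L_{CS}(y,s)\le L(y,s)\le2\sum_{j\ne y}\varphi(s_j-s_y)$ for all $y$ and $s$.*

Both $L_{CS}$ and $L_{sm}$ are hinge-like, because $\max\{0,1+z\}\le2\varphi(z)$.

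**Theorem 4.** *If $L$ is hinge-like and $P$ is $(\eta,U)$-separable, then*
$$\inf_{H^k}\Psi_P\le6k^4\,U(\eta/U)^\alpha\qquad\text{and}\qquad e_L(P)\le12k^4\,U(\eta/U)^\alpha.$$

**Proof:** Since $\mathrm{err}_P(h)\le\mathbf E[L_{CS}]\le2\Psi_P(h)$, it suffices to prove the first inequality. Let $t$ be as in Definition 2 and put $\rho=(\eta/U)^\alpha\le1$. The differences $t_i-t_j$ may have very different sizes, so we will shrink the large gaps between these sizes.

Take a minimum spanning tree on the points $t_1,\dots,t_k$ of $H$. Number its edges so that their lengths satisfy $d_1\ge\dots\ge d_{k-1}>0$. Define multipliers $\lambda_l$ and new lengths $m_l=\lambda_ld_l$ by
$$\lambda_{k-1}=\frac1{\rho d_{k-1}},\qquad \lambda_l=\min\Big\{\lambda_{l+1},\ \frac{m_{l+1}^2}{\rho d_l}\Big\}.$$
Then $\lambda_l\le\lambda_{l+1}$ and $1/\rho\le m_{l+1}\le m_l\le m_{l+1}^2/\rho$. Starting from $m_{k-1}/\rho=\rho^{-2}$ and squaring $k-2$ times, we get $m_1/\rho\le\rho^{-2^{k-1}}$. That is,
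$$\eta m_1\le U\rho. \tag{3}$$
Choose $h\in H^k$ so that $h_a-h_b=\lambda_l(t_a-t_b)$ whenever $\{a,b\}$ is the $l$th edge of the tree.

Fix classes $i\ne j$, and let $l$ be the least index of an edge on the tree path between them. Because the tree is minimal, $\|t_i-t_j\|\ge d_l$. Write
$$h_i-h_j=\lambda_l(t_i-t_j)+q.$$
We claim that some $\sigma\ge1$ satisfies $\|q\|\le k\sigma$ and $m_l\ge\sigma^2/\rho$.

If no multiplier exceeds $\lambda_l$, then $q=0$ and $\sigma=1$ works. Otherwise, let $n>l$ be the least index with $\lambda_n>\lambda_l$, and put $\sigma=m_n$. Only edges of index at least $n$ contribute to $q$, and each contributes norm at most $\sigma$. Also $\lambda_{n-1}<\lambda_n$, so $m_l\ge m_{n-1}=\sigma^2/\rho$. This proves the claim.

An example with label $i$ and margin $\mu>0$ therefore satisfies
$$h_j(x)-h_i(x)\le k\sigma-\sigma^2\mu/\rho,$$
and every example satisfies $h_j(x)-h_i(x)\le km_1$.

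For $v>0$, let $\gamma_v$ be the length of the interval $\{\gamma>0:\varphi(k\sigma-\sigma^2\gamma/\rho)>v\}$. If $y=i$ and $\varphi(h_j(x)-h_i(x))>v$, then $\mu\le\gamma_v$. Integrating over $v$ gives
$$\mathbf E[1_{y=i}\,\varphi(h_j(x)-h_i(x))]\le\int_0^{\varphi(km_1)}(\eta+U\gamma_v)\,dv\le\eta\,\varphi(km_1)+\frac{U\rho}{\sigma^2}\int_{-\infty}^{k\sigma}\varphi(z)\,dz.$$
We have $\varphi(z)\le e^z$ for all $z$, and $\varphi(z)\le1+z$ for $z\ge0$. So the right side is at most $2k\eta m_1+2k^2U\rho$, which is at most $3k^2U\rho$ by (3). Summing over $i\ne j$ and applying Definition 3 completes the proof. □

## 4. No convex loss has a better exponent

**Theorem 5.** *For every convex loss $L$ on $k\ge2$ classes there is a $c_L>0$ with the following property. For all $U\ge6$ and $0<\eta\le1$, there is an $(\eta,U)$-separable source $P$ in dimension $2k$ with*
$$e_L(P)\ge c_L\min\{1,\ U(\eta/U)^\alpha\}.$$
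*For symmetric convex losses, one can take $c_L=1/96$ and a source that does not depend on $L$.*

We begin by comparing an arbitrary convex loss with a hinge loss, as Ben-David et al. (2012) do for two classes. Subtracting constants, we assume in the arguments about general convex losses that $\inf_sL(y,s)=0$ for each $y$.

**Lemma 6.** *Let $L$ be convex. Either there is a label $y$ such that $e_L(P)=1$ for every source whose label is always $y$, or there is a $c>0$ such that*
$$L(y,s)\ge c\max\{0,\ c+s_j-s_y\}\qquad\text{for all $s$ and all } j\ne y. \tag{4}$$

**Proof:** For $j\ne y$, let $\chi(z)=\inf\{L(y,s):s_j-s_y=z\}$. This function is finite and convex, with infimum 0. If $\inf_{z>0}\chi(z)=0$ for some $y$ and $j$, then constant scores give the first alternative.

Otherwise $\chi(0)>0$ by continuity, and $\chi(z)<\chi(0)$ for some $z<0$. Any subgradient $g$ of $\chi$ at 0 is then positive, and $\chi(z)\ge\chi(0)+gz$. Let $c$ be the least of the numbers $g$ and $\chi(0)/g$ over all $y$ and $j$. □

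A source with a constant label is $(\eta,U)$-separable. So for the general part of Theorem 5 we may assume (4). The proof has three steps: (I) we build a source that satisfies a balance identity, (II) we treat symmetric losses, and (III) we treat general losses.

**(I): The source.** Fix $r$ with $0<r\le\min\{(\eta/U)^\alpha,\,3/U\}$, so that $r\le1/2$. Define
$$\gamma_{k-1}=r/4,\quad \gamma_{a-1}=4\gamma_a^2,\qquad w=w_{k-1}=Ur/96,\quad w_{a-1}=2\gamma_aw_a.$$

Write points of $\mathbf R^{2k}$ as $x=(\omega,\tau)/3$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbf R^k$. The source is made of *pairs* of examples $(x,a),(x',b)$ with $a<b$. Both points of such a pair have $\omega=e_a+e_b$. We denote their second components by $\tau$ and $\tau'$.

A pair at *level* $a\ge1$ has labels $(a,b)$. Each of its two examples has probability $w_a$, and
$$\tau=e_b+\gamma_ae_a+o,\qquad\tau'=e_b-\gamma_ae_a,$$
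where $o$ is an offset. The pairs form a tree:

- The root is at level $k-1$. It has labels $(k-1,k)$ and offset 0.
- A pair at level $a\ge2$ with labels $(a,b)$ has two children at level $a-1$. One has labels $(a-1,a)$ and offset $e_a$. The other has labels $(a-1,b)$ and offset $-e_a$.
- A pair at level 1 with labels $(1,b)$ has one *noisy* child. This child has labels $(1,b)$, probability $w_0$ per example, $\tau=e_b-e_1$ and $\tau'=e_b$.

All of these points lie in the unit ball. By induction, the total probability at level $a\ge1$ is $M_a=U\gamma_a/12$. The noisy pairs have total probability
$$M_0=2\gamma_1M_1=Ur^{2^{k-1}}/96\le\eta.$$
Since $M_{a-1}\le rM_a$, the pairs other than the root have total probability at most $4rw$. All pairs together have probability at most $4w\le1/8$. Put the remaining probability on the example $(0,k)$, and call the resulting source $P$.

To check that $P$ is $(\eta,U)$-separable, apply (1) with $u_l=\tau_l+\omega_l-1$, which has norm $1+3\sqrt2<6$. For a pair at level $a\ge1$, we have:

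- $u_a(x)=\gamma_a$, and $u_l(x)=-1$ for $l<a$;
- $u_a(x')=-\gamma_a$, $u_b(x')=1$, and $u_l(x')=-1$ for all other $l$.

Hence, for large $N$, both examples have margin greater than $\gamma_a/6$, and the example $(0,k)$ has margin greater than $1/6$. For $\gamma<1/6$, using $\gamma_{a-1}\le\gamma_a/2$, we get
$$\mathbf{Pr}[\mu\le\gamma]\le M_0+\sum_{a\ge1:\ \gamma_a<6\gamma}U\gamma_a/12\le\eta+U\gamma.$$
For $\gamma\ge1/6$ the bound is trivial.

Now take any $h\in H^k$. For a pair with labels $(a,b)$, put $z=h_a(x)-h_b(x)$ and $z'=h_a(x')-h_b(x')$. Let $w_{\rm pair}$ be the probability of each of its examples. We claim that
$$\sum_{\text{pairs}}w_{\rm pair}\,(z-z')=0. \tag{5}$$

Consider a pair at level $a$, and let $v_i$ be the coefficient of $\tau_a$ in $h_i$. The term $2\gamma_ae_a$ of $\tau-\tau'$ contributes $w_{a-1}(v_a-v_b)$ to the sum. If $a\ge2$, the offsets of the two children contribute $w_{a-1}(v_{a-1}-v_a)$ and $-w_{a-1}(v_{a-1}-v_b)$, which cancel it. If $a=1$, the noisy child contributes $-w_0(v_1-v_b)$, which cancels it. This accounts for every term, so (5) holds.

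**(II): Symmetric losses.** Take $r=\min\{(\eta/U)^\alpha,3/U\}$. The function
$$\psi(u)=\inf_s\,[L(1,s+u)+L(2,s)]$$
is finite and convex on $\mathbf R^k$. If $\pi$ swaps the first two coordinates, symmetry gives $\psi(u)=\psi(-\pi u)$. So if $p$ is a subgradient of $\psi$ at 0, then so is $(p-\pi p)/2$, which has the form $g(e_1-e_2)$. By symmetry again, every pair satisfies
$$L(a,h(x))+L(b,h(x'))\ge\psi(0)+g\,(z-z').$$
Summing and using (5), we find that $\Psi_P(h)\ge\psi(0)\sum w_{\rm pair}$ for every $h$.

This lower bound is approached by scores that ignore $\tau$. Indeed, averaging over the permutations that preserve $\{1,2\}$ shows that $L(1,s)+L(2,s)$ has near-minimizers of the form $\beta(e_1+e_2)+\beta'\mathbf 1$. Let $s^*$ nearly minimize $L(k,\cdot)$, put $\bar\omega=\frac12\sum_i\omega_i$, and take
$$h(x)=\beta\omega+\bar\omega\beta'\mathbf 1+(1-\bar\omega)s^*.$$
These scores give the same prediction on the two examples of the root. Therefore $e_L(P)\ge w=Ur/96$, as required.

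**(III): General losses.** Assume (4). Choose $s^\circ$ with $L(k-1,s^\circ)\le c^2/4$, and let $B=\max_yL(y,s^\circ)$. By (4) we have $B\ge c^2$. Put
$$\theta=c^2/(4B),\qquad r=\min\{(\eta/U)^\alpha,\ \theta/U\}.$$
Form $P'$ from $P$ by lowering the probability of the root example with label $k$ from $w$ to $\theta w$, and moving the difference to $(0,k)$. This source is still $(\eta,U)$-separable. The scores $\bar\omega s^\circ+(1-\bar\omega)s^*$ show that
$$\inf\Psi_{P'}\le w\,(c^2/4+\theta B+4rB)\le\tfrac34c^2w.$$

On the other hand, (4) and (5) give, for every $h$,
$$\Psi_{P'}(h)\ge cw\,(c-z_{\rm root})+c\sum_{\text{other pairs}}w_{\rm pair}(z'-z)=cw\,(c-z'_{\rm root}).$$
If $h$ correctly classifies the root example with label $k$, then $z'_{\rm root}\le0$, and so $\Psi_{P'}(h)\ge c^2w$. Hence, for small $\delta$, every $\delta$-minimizer has error at least $\theta w$. We may take $c_L=\theta^2/96$. This proves Theorem 5. □

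## 5. The uniform distribution

The source in Section 4 has a very uneven marginal. We now show that the exponent remains exponentially small under a uniform marginal, even with random noise.

Let $x$ be uniform on the unit disc and let $k\ge3$. Put $\Delta=1/(2k)$. For $1\le l\le k-1$, define
$$u_l(x)=\begin{cases}l\Delta-x_1& l\text{ odd},\\ l\Delta-x_2&l\text{ even}.\end{cases}$$
Let $f$ be the decision list built from $u_1,\dots,u_{k-1}$. It cuts off vertical and horizontal strips in turn.

Let $P_\eta$ be the source whose label is $f(x)$ with probability $1-\eta$ and is uniformly random otherwise. By (1), $\mathrm{opt}(P_\eta)\le\eta(1-1/k)$. In this section $K=Ck^6$, where $C$ is a sufficiently large absolute constant.

**Theorem 7.** *Let $k\ge3$.*

*(a) For every convex loss $L$ there is a $c'_L>0$ such that, for each $0<\eta\le1$, some source $P$ with uniform marginal on the disc has $\mathrm{opt}(P)\le\eta$ and $e_L(P)\ge c'_L\,\eta^{4\alpha}$.*

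*(b) Let $L$ be hinge-like and let $0<\eta<K^{-2^k}$. For sufficiently small $\delta$, every $\delta$-minimizer $h$ for $P_\eta$ satisfies*
$$K^{-5}\eta^{2\alpha}\le\mathrm{err}_{P_\eta}(h)\le K\eta^{\alpha}.$$

The geometry is contained in the following lemma, which is proved in Appendix A.

**Lemma 8.** *Let $0\le\eta\le1/2$ and $h\in H^k$. Put $m_l=\|h_l-h_{l+1}\|$, $\epsilon=\mathrm{err}_{P_\eta}(h)$ and $V=\mathbf E_{P_\eta}[L_{CS}(y,h(x))]$. Then $V>0$, and:*

1. *If $\epsilon<1/K$, then $m_{l+1}\le K\epsilon\,m_l$ and $m_{l+1}^2\le KVm_l$ for $1\le l\le k-2$.*
2. *$\eta m_1\le KV$.*
3. *If $V<1/K$, then $m_{k-1}\ge1/(KV)$.*

**Proof (of Theorem 7):** Suppose $0<\eta\le1/2$ and $\epsilon<1/K$, and put $n_l=m_l/(KV)$. Lemma 8 gives $n_1\le1/\eta$ and $n_{l+1}\le\sqrt{n_l}$, so $n_{k-2}\le\eta^{-4\alpha}$. It also gives $m_{k-1}\le K\epsilon\,m_{k-2}$. Consequently, for every $h$,
$$\epsilon\ge\frac1K\qquad\text{or}\qquad\epsilon\ge\frac{m_{k-1}}{K^2V}\,\eta^{4\alpha}. \tag{6}$$

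*Part (b).* By (2), $P_\eta$ is $(\eta,4k^2)$-separable. Theorem 4 then shows that, for small $\delta$, every $\delta$-minimizer has
$$\epsilon\le V\le K\eta^\alpha<1/K.$$
By (6) and item 3 of Lemma 8, $\epsilon\ge\eta^{4\alpha}/(K^3V^2)\ge K^{-5}\eta^{2\alpha}$.

*Part (a).* If some source with uniform marginal has $\mathrm{opt}(P)=0$ and $e_L(P)>0$, we are done. So we may assume that $e_L(P_0)=0$ and, by Lemma 6, that (4) holds. We will bound $m_{k-1}$ below and $V$ above by constants that do not depend on $\eta$.

A tuple with $h_{k-1}=h_k$ never predicts $k$, and class $k$ has positive probability. Since $e_L(P_0)=0$, there is a $\delta_0>0$ such that no such tuple is a $\delta_0$-minimizer for $P_0$. Let $B$ be the maximum of $L(y,s)$ over all $y$ and all $\|s\|_\infty\le1$. Choose $\kappa\in(0,1)$ with $\kappa B\le\delta_0/2$.

We claim that every $(\delta_0/2)$-minimizer $h$ for $P_0$ has $m_{k-1}>\kappa$. Suppose not. Let $q\in H^k$ have last coordinate $(1-\kappa)(h_{k-1}-h_k)/\kappa$, which has norm at most 1, and all other coordinates zero. Then the last two coordinates of $(1-\kappa)h+\kappa q$ are equal. By convexity its expected loss is at most $\Psi_{P_0}(h)+\kappa B$. This contradicts the choice of $\delta_0$.

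Fix a $(\delta_0/4)$-minimizer $h^\circ$ for $P_0$. Any $\delta$-minimizer $h$ for $P_\eta$ satisfies
$$(1-\eta)\Psi_{P_0}(h)\le\Psi_{P_\eta}(h)\le\Psi_{P_\eta}(h^\circ)+\delta.$$
The right side tends to $\Psi_{P_0}(h^\circ)$ as $\eta,\delta\to0$. So there is an $\eta_0\in(0,1/2]$ such that, whenever $\eta,\delta\le\eta_0$, the tuple $h$ is a $(\delta_0/2)$-minimizer for $P_0$. In particular $m_{k-1}>\kappa$.

Comparison with the zero tuple gives $\Psi_{P_\eta}(h)\le B+1$. By (4), $L_{CS}\le1+L/c$, so $V\le1+(B+1)/c$. Now (6) proves the claim for $\eta\le\eta_0$, with $P=P_\eta$. For larger $\eta$, use $P_{\eta_0}$ and decrease $c'_L$. □

Part (a) extends, with a constant that also depends on $d$, to the uniform distribution on the ball ($d\ge2$) or the sphere ($d\ge3$). Averaging $h$ with its reflection in the last $d-2$ coordinates does not increase the loss, so there are near-minimizers that depend only on $(x_1,x_2)$. The proof of (a) needs only that the density of $(x_1,x_2)$ is bounded below on $[0,1/2]^2$. This covers the marginal used in Long and Servedio's experiments.

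Lemma 8 also has a consequence without noise. On $P_0$, any scores with expected Crammer–Singer loss $V<1/K$ satisfy
$$\|h_1-h_2\|\ge(KV)^{1-2^{k-1}},$$
by items 1 and 3. So the doubly exponential weights in the proof of Theorem 4 cannot be avoided.

## 6. Conclusion

Under a soft margin condition, the guarantee of realizable $H$-consistency extends to noisy sources at the rate $\eta^{1/2^{k-1}}$. The Crammer–Singer and softmax losses attain this exponent, and no convex loss that is bounded below improves it. These are statements about expected loss. We have not analyzed minimization over a finite sample, which may contain none of the rare examples that our lower bounds use.

Two questions remain for the uniform distribution. We have located the best exponent there only within a factor of four. Also, the constant in Theorem 7(a) depends on the loss, so that theorem does not exclude a better rate from a loss tuned to $\eta$. Theorem 5 does exclude this for symmetric losses on general soft margin sources.

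## A. Proof of Lemma 8

Every event has at least half as much probability under $P_\eta$ as under $P_0$.

Fix $1\le l\le k-2$ and use the coordinates $\xi=u_l/\Delta$ and $\zeta=u_{l+1}/\Delta$. The square $Q=\{|\xi|,|\zeta|\le1\}$ corresponds to a subset of $[0,1/2]^2$, and the whole disc satisfies $|\xi|,|\zeta|\le3k$. In these coordinates, a subset of $Q$ has probability at least its area divided by $13k^2$.

Since $u_{j+2}=u_j+2\Delta$, the labels on $Q$ form a T:
$$f=l\ \text{ if }\xi>0,\qquad f=l+1\ \text{ if }\xi<0<\zeta,\qquad f=l+2\ \text{ if }\xi,\zeta<0.$$

*Item 1.* We may assume $m_{l+1}>0$. The arms of the T are unit segments from the origin. To each arm, associate the difference of the scores of the two classes that it separates:

- $p=h_l-h_{l+1}$ on the arm ending at $(0,1)$;
- $q=h_l-h_{l+2}$ on the arm ending at $(0,-1)$;
- $g=q-p=h_{l+1}-h_{l+2}$ on the arm ending at $(-1,0)$.

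Let $D$ be the largest absolute value that one of these functions takes on its own arm. Then $|p(0,-1)|=|2p(0,0)-p(0,1)|\le3D$, so $|g(0,-1)|\le4D$. Also $|g(0,0)|\le D$ and $|g(-1,0)|\le D$. The constant, $\xi$ and $\zeta$ coefficients of $g$ are therefore at most $D$, $2D$ and $5D$ in absolute value. It follows that
$$m_{l+1}=\|g\|\le22kD.$$

Put $S=m_l+m_{l+1}$. On $Q$, the functions $p,q,g$ and their partial derivatives are at most $S$ in absolute value. In particular $D\le S$.

The function that attains $D$ does so at an endpoint of its arm. On the adjacent quarter of the arm it has constant sign and absolute value at least $D/2$. Within perpendicular distance $D/(4S)$ of this quarter, on both sides, it keeps that sign and has absolute value at least $D/4$.

The two sides carry the two labels being compared. So on one side, a rectangle of area $D/(16S)$, the correct label loses by at least $D/4$. For large $C$ this gives
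$$\epsilon\ge\frac{D}{416k^2S}\ge\frac2K\cdot\frac{m_{l+1}}{S},\qquad V\ge\frac{D}{416k^2S}\cdot\frac D4\ge\frac2K\cdot\frac{m_{l+1}^2}S.$$
If $\epsilon<1/K$, the first inequality forces $m_{l+1}<m_l$. Then $S\le2m_l$, and item 1 follows.

*Item 2.* At every point, each of the labels 1 and 2 has probability at least $\eta/k$. Hence $V\ge(\eta/k)\,\mathbf E|h_1(x)-h_2(x)|$. All norms on the three-dimensional space $H$ are equivalent, so $\mathbf E|h_1(x)-h_2(x)|$ is at least an absolute constant times $m_1$.

*Item 3.* Take $l=k-2$, so that $g=h_{k-1}-h_k$. For $\xi<0<\zeta$, the points $(\xi,\zeta)$ and $(\xi,-\zeta)$ of $Q$ have labels $k-1$ and $k$. Their Crammer–Singer losses sum to at least
$$(1-g(\xi,\zeta))+(1+g(\xi,-\zeta))\ge2-2\zeta m_{k-1}.$$
This is at least 1 when $2\zeta m_{k-1}\le1$. Reading $1/0$ as $\infty$, we obtain
$$V\ge\frac1{26k^2}\min\Big\{1,\ \frac1{2m_{k-1}}\Big\}.$$
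This shows that $V>0$ and proves item 3. □
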